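\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\rf}{_{\mathrm{ref}}}
\newcommand{\sfb}{_{\mathrm{sf}}}

\begin{document}

\title{A short proof of exponential lateral tracking for a linear\\ all-wheel steering vehicle model with intelligent tires}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Romano, Aamo, {\AA}slund, and Frisk have designed an output-feedback tracking controller for a linear single-track vehicle with all-wheel steering, constant forward speed, and tires described by \emph{partial differential equations} (PDEs). Their main theorem states that, for suitably chosen gains, the tracking errors in velocities and axle forces vanish exponentially from all square-integrable initial data. Its proof passes through a transfer function analysis, a treatment of regular solutions, and two density arguments. This paper proves the same theorem, under the same assumptions, from one elementary estimate. The observer error is integrated in time against an exponential weight at each point of the contact patch, and the resulting inequality closes because the relaxation length exceeds the patch semilength. What remains is a triangular system of \emph{ordinary differential equations} (ODEs). The argument applies directly to square-integrable data, and gives an explicit decay rate together with a bound that is linear in the initial errors.
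\end{abstract}

\section{Introduction}\label{sect:intro}
\IEEEPARstart{A}{ rolling} tire has a memory: the deflection of a tread element depends on everything that has happened since it entered the contact patch. This memory can cause lateral vibrations of a slowly moving vehicle, known as \emph{micro-shimmy}, and is captured by coupling the rigid-body ODEs with transport PDEs for the tires \cite{Takacs,BicyclePDE}. For a linear model of this kind, Romano, Aamo, {\AA}slund, and Frisk \cite{Source} constructed an observer, fed by the yaw rate and by intelligent tire sensors on the front axle, and a steering law based on its estimates. Their main result, \cite[Theorem~IV.2]{Source}, asserts exponential tracking.

The proof in \cite{Source} first shows that the transfer function of the tire PDE belongs to the Hardy space $H^\infty$. Exponential decay of the observer error, and of its value at the trailing edge, is inferred from this fact for compatible initial data in $H^1$. The conclusion is then extended to $L^2$ data by density, once for the observer and once for the closed loop. Related work from 2026 concerns other designs. The observer in \cite{Inverse} is analyzed in the frequency domain for classical solutions, with the stability of the tire semigroup taken from \cite{Nonlinear}, whereas the controller in \cite{Passivity} is studied with Lyapunov functionals under a strict dissipativity assumption. No second proof of the tracking theorem appears to be available.

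This paper gives a short and self-contained one. The delicate signal is the trailing-edge error, which enters the feedback but cannot be bounded pointwise by the $L^2$ norm of the initial data. A stable ODE, however, needs only a bound on a weighted \emph{time integral} of its input. Lemma~\ref{lemma:key} obtains such a bound in a few lines, at all points of the contact patch simultaneously, and thus handles the trailing-edge error and the force error together. One application of the variation of constants formula then yields Theorem~\ref{th:main}. No transfer function, stability theorem for semigroups, or Lyapunov functional is involved, and regular data need no separate treatment.

The model, the observer, the control law, and their cascade structure are all due to \cite{Source}. The tools used here are also established ones. The brush model with a flexible carcass was solved in closed form, for vanishing sliding, in \cite{Carcass}, and exponential weights are classical in renewal theory \cite[Chapter~XI]{Feller}. The closest precedent for the method is the work of Karafyllis and Krstic \cite{KK}, who rewrite transport PDEs with nonlocal terms as integral delay equations. The proof of their Theorem~2.6 uses a weighted supremum norm, for bounded data, and leads to a rate of the same form as \eqref{eq:rate} below. The contribution of the present paper is to show that a weighted integral estimate is all the PDE stability analysis that the tracking theorem requires. None of the cited results is used in the proofs.

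Section~\ref{sect:model} states the model and the problem, and Section~\ref{sect:state} derives the tracking error equations. The key estimate and the theorem are proved in Section~\ref{sect:output}. Section~\ref{sect:num} evaluates the decay rate on an example, and Section~\ref{sect:concl} concludes.

\subsection{Notation}
The symbols mostly follow \cite{Source}. Vectors and matrices are set in bold, $\mathbf{M}_2(\mathbb{R})$ is the set of real $2\times2$ matrices, and $\norm{\cdot}_2$ is the Euclidean norm. The norm of $L^2((0,1);\mathbb{R}^n)$ is written $\norm{\cdot}_{L^2}$, and the state space is $\mathcal{X}\triangleq\mathbb{R}^2\times L^2((0,1);\mathbb{R}^2)$. A signal belongs to $L^2_{\mathrm{loc}}$ if it is square-integrable on $(0,T)$ for every finite $T$. The index $i\in\{1,2\}$ labels the front and rear axle. The letter $c$ stands for constants that depend only on the model parameters, the gains, and the rate $\mu$ introduced below.

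\section{Model description and problem formulation}\label{sect:model}
This section recalls the model of \cite{Source} and specifies what is meant by a solution.

\subsection{Model description}
Let $\bm{x}(t)\in\mathbb{R}^2$ collect the lateral velocity and the yaw rate, $\bm{\delta}(t)\in\mathbb{R}^2$ the steering angles, and $\bm{u}(\xi,t)\in\mathbb{R}^2$ the tire deflections at the position $\xi\in[0,1]$ of the contact patch. The vehicle obeys
\begin{subequations}\label{eq:plant}
\begin{align}
\dot{\bm{x}}(t)&=\mathbf{A}_1\bm{x}(t)+\mathbf{A}_2\bm{Y}(t),\qquad \bm{Y}(t)\triangleq\mathbf{K}\int_0^1\bm{u}(\xi,t)\dif\xi,\label{eq:ode}\\
\partial_t\bm{u}(\xi,t)+\bm{\Upsilon}\partial_\xi\bm{u}(\xi,t)&=\bm{g}(t),\qquad \bm{u}(0,t)=\bm{0},\label{eq:pde}\\
\bm{g}(t)&=\mathbf{A}_3\bm{x}(t)+\mathbf{A}_4\bm{u}(1,t)+\mathbf{B}\bm{\delta}(t),\label{eq:source}
\end{align}
\end{subequations}
with \emph{initial conditions} (ICs) $(\bm{x}_0,\bm{u}_0)\in\mathcal{X}$. Here $\bm{Y}$ is the vector of axle forces, and the measured output is
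\begin{equation}\label{eq:y}
\bm{y}(t)=\mathbf{C}_1\bm{x}(t)+\mathbf{C}_2\bm{u}(1,t)+\mathbf{C}_3\bm{\delta}(t).
\end{equation}
The parameters are arbitrary positive numbers: the forward speed $v_x$, mass $m$, yaw inertia $I_z$, axle distances $l_i$, patch semilengths $a_i$, cornering stiffnesses $C_i$, and carcass stiffnesses $w_i$. They determine the relaxation lengths $\lambda_i$, the transit times $\varsigma_i$, and two ratios $\gamma_i$:
\begin{equation}\label{eq:gamma}
\lambda_i\triangleq a_i+\frac{C_i}{w_i},\qquad \varsigma_i\triangleq\frac{2a_i}{v_x},\qquad \gamma_i\triangleq\frac{C_i}{\lambda_iw_i}=1-\frac{a_i}{\lambda_i}\in(0,1).
\end{equation}
In these terms, the matrices are
\begin{gather*}
\bm{\Upsilon}=\diag\Bigl\{\frac{1}{\varsigma_i}\Bigr\},\qquad
\mathbf{A}_4=\diag\Bigl\{\frac{\gamma_i}{\varsigma_i}\Bigr\},\qquad
\mathbf{K}=\diag\Bigl\{\frac{C_i}{2a_i}\Bigr\},\qquad
\mathbf{B}=-\diag\Bigl\{\frac{2a_iv_x}{\lambda_i}\Bigr\},\\
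\mathbf{A}_1=\begin{bmatrix}0&-v_x\\0&0\end{bmatrix},\qquad
\mathbf{A}_2=\begin{bmatrix}-1/m&-1/m\\-l_1/I_z&l_2/I_z\end{bmatrix},\qquad
\mathbf{A}_3=\begin{bmatrix}2a_1/\lambda_1&2a_1l_1/\lambda_1\\2a_2/\lambda_2&-2a_2l_2/\lambda_2\end{bmatrix},\\
\mathbf{C}_1=\begin{bmatrix}0&1\\2a_1/\lambda_1&2a_1l_1/\lambda_1\end{bmatrix},\qquad
\mathbf{C}_2=\begin{bmatrix}0&0\\\gamma_1/\varsigma_1&0\end{bmatrix},\qquad
\mathbf{C}_3=\begin{bmatrix}0&0\\-2a_1v_x/\lambda_1&0\end{bmatrix}.
\end{gather*}
By inspection, $\mathbf{K}$, $\mathbf{B}$, $\mathbf{A}_2$, and $\mathbf{C}_1$ are invertible.

\begin{problem}[Tracking problem]\label{prob}
Given $\bm{x}\rf\in C^2([0,\infty);\mathbb{R}^2)$, generate $\bm{\delta}$ from the measurement $\bm{y}$ so that $\bm{x}(t)-\bm{x}\rf(t)\to\bm{0}$ for every IC in $\mathcal{X}$.
\end{problem}
In \cite{Source}, the reference is also taken to be bounded, which is not needed here.

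\subsection{Solutions and force balance}
Extend $\bm{u}_0$ and $\bm{g}$ by zero to negative arguments. Integration of \eqref{eq:pde} along its characteristics gives
\begin{equation}\label{eq:char}
u_i(\xi,t)=u_{0,i}(\xi-t/\varsigma_i)+\int_0^{\varsigma_i\xi}g_i(t-s)\dif s .
\end{equation}
This is the mild form of \eqref{eq:pde}. For $\bm{u}_0\in L^2$ and $\bm{g}\in L^2_{\mathrm{loc}}$, it defines a continuous curve $t\mapsto\bm{u}(\cdot,t)$ in $L^2$, and also a signal $\bm{u}(\xi,\cdot)\in L^2_{\mathrm{loc}}$ for \emph{every} $\xi\in[0,1]$. Accordingly, a \emph{solution} of \eqref{eq:plant} consists of a locally absolutely continuous $\bm{x}$ and a $\bm{u}$ of the form \eqref{eq:char}, with $\bm{g}\in L^2_{\mathrm{loc}}$, such that \eqref{eq:ode} and \eqref{eq:source} hold almost everywhere. The same convention applies to the observer. Existence and uniqueness are settled in Proposition~\ref{prop:wp}.

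With $G_i(t)\triangleq\int_0^tg_i(s)\dif s$, integrating \eqref{eq:char} over the patch yields
\[
\int_0^1u_i(\xi,t)\dif\xi=\int_{-\infty}^{1-t/\varsigma_i}u_{0,i}(\xi)\dif\xi+G_i(t)-\frac{1}{\varsigma_i}\int_{t-\varsigma_i}^tG_i(s)\dif s .
\]
The right-hand side is locally absolutely continuous, with derivative $g_i(t)-u_i(1,t)/\varsigma_i$. Every solution therefore satisfies
\begin{equation}\label{eq:force}
\dot{\bm{Y}}=\bar{\mathbf{A}}_3\bm{x}+\bar{\mathbf{A}}_4\bm{u}(1,\cdot)+\bar{\mathbf{B}}\bm{\delta},
\end{equation}
where $\bar{\mathbf{A}}_3\triangleq\mathbf{K}\mathbf{A}_3$, $\bar{\mathbf{A}}_4\triangleq\mathbf{K}(\mathbf{A}_4-\bm{\Upsilon})$, and $\bar{\mathbf{B}}\triangleq\mathbf{K}\mathbf{B}$ coincide with the matrices so named in \cite{Source}.

\section{State-feedback control}\label{sect:state}
Fix gains $\mathbf{F},\bar{\mathbf{F}}\in\mathbf{M}_2(\mathbb{R})$, and set $\mathbf{A}_1'\triangleq\mathbf{A}_1+\mathbf{A}_2\mathbf{F}$. The reference force of \cite{Source} and its derivative along \eqref{eq:ode} are
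\begin{subequations}\label{eq:Yref}
\begin{align}
\bm{Y}\rf&\triangleq\mathbf{F}(\bm{x}-\bm{x}\rf)-\mathbf{A}_2^{-1}(\mathbf{A}_1\bm{x}\rf-\dot{\bm{x}}\rf),\label{eq:Yrefa}\\
\dot{\bm{Y}}\rf&=\mathbf{F}(\mathbf{A}_1\bm{x}+\mathbf{A}_2\bm{Y}-\dot{\bm{x}}\rf)-\mathbf{A}_2^{-1}(\mathbf{A}_1\dot{\bm{x}}\rf-\ddot{\bm{x}}\rf).
\end{align}
\end{subequations}
The tracking errors are $\bm{x}_\delta\triangleq\bm{x}-\bm{x}\rf$ and $\bm{Y}_\delta\triangleq\bm{Y}-\bm{Y}\rf$, and the state-feedback law is
\begin{equation}\label{eq:sf}
\bm{\delta}\sfb\triangleq\bar{\mathbf{F}}(\bm{Y}-\bm{Y}\rf)-\bar{\mathbf{B}}^{-1}\bigl[\bar{\mathbf{A}}_3\bm{x}+\bar{\mathbf{A}}_4\bm{u}(1,\cdot)-\dot{\bm{Y}}\rf\bigr].
\end{equation}
Whatever input $\bm{\delta}$ is actually applied, substituting \eqref{eq:Yrefa} into \eqref{eq:ode}, and \eqref{eq:sf} into \eqref{eq:force}, gives the identities
\begin{equation}\label{eq:track}
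\dot{\bm{x}}_\delta=\mathbf{A}_1'\bm{x}_\delta+\mathbf{A}_2\bm{Y}_\delta,\qquad
\dot{\bm{Y}}_\delta=\bar{\mathbf{B}}\bar{\mathbf{F}}\bm{Y}_\delta+\bar{\mathbf{B}}(\bm{\delta}-\bm{\delta}\sfb).
\end{equation}

\section{Observer design and output-feedback controller}\label{sect:output}
This section bounds the observer error and deduces the tracking theorem.

\subsection{Observer design}
The observer of \cite{Source} is
\begin{subequations}\label{eq:obs}
\begin{align}
\dot{\hat{\bm{x}}}&=\mathbf{A}_1\hat{\bm{x}}+\mathbf{A}_2\hat{\bm{Y}}-\mathbf{L}_1(\bm{y}-\hat{\bm{y}}),\qquad \hat{\bm{Y}}\triangleq\mathbf{K}\int_0^1\hat{\bm{u}}(\xi,\cdot)\dif\xi,\\
\partial_t\hat{\bm{u}}+\bm{\Upsilon}\partial_\xi\hat{\bm{u}}&=\hat{\bm{g}},\qquad\hat{\bm{u}}(0,\cdot)=\bm{0},\\
\hat{\bm{g}}&=\mathbf{A}_3\hat{\bm{x}}+\mathbf{A}_4\hat{\bm{u}}(1,\cdot)+\mathbf{B}\bm{\delta}-\mathbf{L}_2(\bm{y}-\hat{\bm{y}}),
\end{align}
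\end{subequations}
where $\hat{\bm{y}}\triangleq\mathbf{C}_1\hat{\bm{x}}+\mathbf{C}_2\hat{\bm{u}}(1,\cdot)+\mathbf{C}_3\bm{\delta}$, $\mathbf{L}_1\in\mathbf{M}_2(\mathbb{R})$, and $\mathbf{L}_2\triangleq-\mathbf{A}_3\mathbf{C}_1^{-1}$. A tilde denotes a true quantity minus its estimate, as in $\tilde{\bm{x}}\triangleq\bm{x}-\hat{\bm{x}}$. With $\mathbf{A}_1^*\triangleq\mathbf{A}_1+\mathbf{L}_1\mathbf{C}_1$, subtraction of \eqref{eq:obs} from \eqref{eq:plant} gives
\begin{equation}\label{eq:xtilde}
\dot{\tilde{\bm{x}}}=\mathbf{A}_1^*\tilde{\bm{x}}+\mathbf{A}_2\tilde{\bm{Y}}+\mathbf{L}_1\mathbf{C}_2\tilde{\bm{u}}(1,\cdot),
\end{equation}
and shows that $\tilde{\bm{u}}$ satisfies \eqref{eq:char} with IC $\tilde{\bm{u}}_0$ and source $\tilde{\bm{g}}=(\mathbf{A}_4+\mathbf{L}_2\mathbf{C}_2)\tilde{\bm{u}}(1,\cdot)$. The second column of $\mathbf{C}_1^{-1}$ is $[\lambda_1/(2a_1)\;\;0]^{\mathrm{T}}$, so that of $\mathbf{L}_2$ is $-[1\;\;a_2\lambda_1/(a_1\lambda_2)]^{\mathrm{T}}$. Hence
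\begin{equation}\label{eq:gtilde}
\tilde{g}_1=0,\qquad \varsigma_2\tilde{g}_2=\gamma_2\tilde{u}_2(1,\cdot)-\kappa\tilde{u}_1(1,\cdot),\qquad \kappa\triangleq\frac{\gamma_1a_2^2\lambda_1}{a_1^2\lambda_2}.
\end{equation}
The following lemma is the only PDE estimate behind the theorem.

\begin{lemma}\label{lemma:key}
Let $\mu>0$ satisfy $\gamma_2\eu^{\mu\varsigma_2}<1$, that is,
\begin{equation}\label{eq:rate}
0<\mu<\frac{v_x}{2a_2}\ln\frac{\lambda_2}{\lambda_2-a_2}.
\end{equation}
Then every solution of \eqref{eq:plant} and \eqref{eq:obs} satisfies
\begin{equation}\label{eq:key}
\sup_{\xi\in[0,1]}\int_0^\infty\eu^{\mu t}\norm{\tilde{\bm{u}}(\xi,t)}_2\dif t\le c\norm{\tilde{\bm{u}}_0}_{L^2}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $T<\infty$, and let $N_i\triangleq\sup_{\xi\in[0,1]}\int_0^T\eu^{\mu t}\abs{\tilde{u}_i(\xi,t)}\dif t$. In \eqref{eq:char}, written for $\tilde{u}_i$, the first term vanishes for $t>\varsigma_i$, and its absolute value has time integral at most $\varsigma_i\norm{\tilde{\bm{u}}_0}_{L^2}$. In the second term, a delay $s\in[0,\varsigma_i]$ multiplies the weighted integral of $\abs{\tilde{g}_i}$ by at most $\eu^{\mu\varsigma_i}$. Thus
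\[
N_i\le\varsigma_i\eu^{\mu\varsigma_i}\Bigl(\norm{\tilde{\bm{u}}_0}_{L^2}+\int_0^T\eu^{\mu t}\abs{\tilde{g}_i(t)}\dif t\Bigr)<\infty .
\]
Inserting \eqref{eq:gtilde} gives
\[
N_1\le\varsigma_1\eu^{\mu\varsigma_1}\norm{\tilde{\bm{u}}_0}_{L^2},\qquad
N_2\le\eu^{\mu\varsigma_2}\bigl(\varsigma_2\norm{\tilde{\bm{u}}_0}_{L^2}+\kappa N_1\bigr)+\gamma_2\eu^{\mu\varsigma_2}N_2 .
\]
Since $\gamma_2\eu^{\mu\varsigma_2}<1$, the last term is absorbed by the left-hand side. Therefore $N_1+N_2\le c\norm{\tilde{\bm{u}}_0}_{L^2}$ with $c$ independent of $T$, and \eqref{eq:key} follows as $T\to\infty$.
\end{proof}

\subsection{Output-feedback controller}
The output-feedback law of \cite{Source} evaluates \eqref{eq:sf} on the estimates:
\begin{equation}\label{eq:of}
\bm{\delta}=\bar{\mathbf{F}}(\hat{\bm{Y}}-\hat{\bm{Y}}\rf)-\bar{\mathbf{B}}^{-1}\bigl[\bar{\mathbf{A}}_3\hat{\bm{x}}+\bar{\mathbf{A}}_4\hat{\bm{u}}(1,\cdot)-\hat{\dot{\bm{Y}}}\rf\bigr],
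\end{equation}
where $\hat{\bm{Y}}\rf$ and $\hat{\dot{\bm{Y}}}\rf$ are the right-hand sides of \eqref{eq:Yref} with $(\hat{\bm{x}},\hat{\bm{Y}})$ in place of $(\bm{x},\bm{Y})$. Solvability of the closed loop, which is left implicit in \cite{Source}, is checked first for completeness.

\begin{proposition}[Well-posedness]\label{prop:wp}
For all ICs $(\bm{x}_0,\bm{u}_0),(\hat{\bm{x}}_0,\hat{\bm{u}}_0)\in\mathcal{X}$, the closed loop \eqref{eq:plant}, \eqref{eq:obs}, \eqref{eq:of} has a unique solution on $[0,\infty)$.
\end{proposition}
\begin{proof}
Take $\bm{q}\triangleq(\dot{\bm{x}},\bm{g},\dot{\hat{\bm{x}}},\hat{\bm{g}})$ as the unknown. By \eqref{eq:char}, each of $\bm{x}$, $\bm{u}(1,\cdot)$, $\bm{Y}$, and their estimates is an $L^2_{\mathrm{loc}}$ signal fixed by the ICs, plus the convolution of $\bm{q}$ with a bounded kernel. The closed loop is thus equivalent to an equation $\bm{q}(t)=\bm{q}_0(t)+\int_0^t\mathbf{k}(t-s)\bm{q}(s)\dif s$, with $\bm{q}_0\in L^2_{\mathrm{loc}}$ given and $M\triangleq\sup_t\norm{\mathbf{k}(t)}<\infty$. The $n$th power of the integral operator has norm at most $(MT)^n/n!$ on $L^2(0,T)$, so the Neumann series provides a unique solution for every $T$.
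\end{proof}
The series also shows continuous dependence on the data, and it applies equally to \eqref{eq:plant} and \eqref{eq:obs} with a prescribed input $\bm{\delta}\in L^2_{\mathrm{loc}}$. As classical solutions satisfy \eqref{eq:char}, the solutions considered here coincide with their limits, which are the mild solutions of \cite{Source}.

The main result is \cite[Theorem~IV.2]{Source}, stated here with an explicit estimate.

\begin{theorem}\label{th:main}
Consider the plant \eqref{eq:plant}, the observer \eqref{eq:obs} with $\mathbf{L}_2=-\mathbf{A}_3\mathbf{C}_1^{-1}$, and the control law \eqref{eq:of}, with $\bm{x}\rf\in C^2([0,\infty);\mathbb{R}^2)$. If $\mathbf{A}_1'$, $\bar{\mathbf{B}}\bar{\mathbf{F}}$, and $\mathbf{A}_1^*$ are Hurwitz, then $\norm{\bm{x}_\delta(t)}_2$ and $\norm{\bm{Y}_\delta(t)}_2$ decay exponentially for all ICs $(\bm{x}_0,\bm{u}_0),(\hat{\bm{x}}_0,\hat{\bm{u}}_0)\in\mathcal{X}$.

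More precisely, let $\mu$ satisfy \eqref{eq:rate} and be such that all eigenvalues of these three matrices have real part less than $-\mu$. Then $\bm{z}\triangleq(\bm{x}_\delta,\bm{Y}_\delta,\tilde{\bm{x}})$ obeys
\begin{equation}\label{eq:main}
\norm{\bm{z}(t)}_2\le c\,\eu^{-\mu t}\bigl(\norm{\bm{z}(0)}_2+\norm{\tilde{\bm{u}}_0}_{L^2}\bigr),\qquad t\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
Every sufficiently small $\mu>0$ is admissible, so it is enough to prove \eqref{eq:main}. When \eqref{eq:sf} is subtracted from \eqref{eq:of}, the reference signal cancels:
\[
\bar{\mathbf{B}}(\bm{\delta}-\bm{\delta}\sfb)=\mathbf{P}\tilde{\bm{x}}+\mathbf{Q}\tilde{\bm{Y}}+\bar{\mathbf{A}}_4\tilde{\bm{u}}(1,\cdot),
\]
with $\mathbf{P}\triangleq\bar{\mathbf{A}}_3+\bar{\mathbf{B}}\bar{\mathbf{F}}\mathbf{F}-\mathbf{F}\mathbf{A}_1$ and $\mathbf{Q}\triangleq-\bar{\mathbf{B}}\bar{\mathbf{F}}-\mathbf{F}\mathbf{A}_2$. Hence \eqref{eq:track} and \eqref{eq:xtilde} read $\dot{\bm{z}}=\mathbf{H}\bm{z}+\bm{d}$, where
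\[
\mathbf{H}\triangleq\begin{bmatrix}\mathbf{A}_1'&\mathbf{A}_2&\mathbf{0}\\\mathbf{0}&\bar{\mathbf{B}}\bar{\mathbf{F}}&\mathbf{P}\\\mathbf{0}&\mathbf{0}&\mathbf{A}_1^*\end{bmatrix},\qquad
\bm{d}\triangleq\begin{bmatrix}\mathbf{0}\\\mathbf{Q}\\\mathbf{A}_2\end{bmatrix}\mathbf{K}\int_0^1\tilde{\bm{u}}(\xi,\cdot)\dif\xi+\begin{bmatrix}\mathbf{0}\\\bar{\mathbf{A}}_4\\\mathbf{L}_1\mathbf{C}_2\end{bmatrix}\tilde{\bm{u}}(1,\cdot).
\]
Lemma~\ref{lemma:key}, integrated over $\xi$ for the first term and taken at $\xi=1$ for the second, gives $\int_0^\infty\eu^{\mu s}\norm{\bm{d}(s)}_2\dif s\le c\norm{\tilde{\bm{u}}_0}_{L^2}$. Since $\mathbf{H}$ is block triangular, its eigenvalues have real part less than $-\mu$, and so $\norm{\eu^{\mathbf{H}t}}\le c\,\eu^{-\mu t}$. Variation of constants now yields
\[
\eu^{\mu t}\norm{\bm{z}(t)}_2\le c\Bigl(\norm{\bm{z}(0)}_2+\int_0^t\eu^{\mu s}\norm{\bm{d}(s)}_2\dif s\Bigr),
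\]
and \eqref{eq:main} follows.
\end{proof}

Theorem~\ref{th:main} solves Problem~\ref{prob}, because gains satisfying its assumptions exist by the invertibility of $\mathbf{A}_2$, $\bar{\mathbf{B}}$, and $\mathbf{C}_1$.

\begin{remark}
Convergence of the observer in $\mathcal{X}$ \cite[Theorem~IV.1]{Source} is a prerequisite of the original proof, but only a by-product of this one. Indeed, \eqref{eq:main} covers $\tilde{\bm{x}}$, whose dynamics does not depend on the input, and \eqref{eq:char}, \eqref{eq:gtilde}, and \eqref{eq:key} give
\[
\eu^{\mu t}\norm{\tilde{u}_i(\cdot,t)}_{L^2}\le\eu^{\mu\varsigma_i}\Bigl(\norm{\tilde{\bm{u}}_0}_{L^2}+\int_0^\infty\eu^{\mu s}\abs{\tilde{g}_i(s)}\dif s\Bigr)\le c\norm{\tilde{\bm{u}}_0}_{L^2}.
\]
The long-time behavior of the true deflection $\bm{u}$ is the subject of a separate statement with an additional hypothesis \cite[Lemma~IV.1]{Source}. It is not part of the main theorem and is not revisited here.
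\end{remark}

\section{Numerical illustration}\label{sect:num}
The rate in Theorem~\ref{th:main} can be evaluated by hand for the linear model with the parameters and gains of \cite[Section~V]{Source}. All values are in SI units. With $a_2=0.045$ and $\lambda_2=0.225$, one has $\gamma_2=0.8$, and the upper bound in \eqref{eq:rate} is approximately $2.48\,v_x$. The matrices $\mathbf{A}_1'$ and $\mathbf{A}_1^*$ are upper triangular, with diagonals close to $(-30,-30)$ and $(-25,-40)$, whereas $\bar{\mathbf{B}}\bar{\mathbf{F}}$ has the eigenvalues $-v_x$ and, approximately, $-1.005\,v_x$.

At the two speeds considered in \cite{Source}, $v_x=0.4$ and $v_x=20$, the estimate \eqref{eq:main} therefore holds for every positive $\mu<0.4$ and $\mu<20$, respectively. These thresholds cannot be raised, since an exactly initialized observer gives $\bm{\delta}=\bm{\delta}\sfb$, and hence $\dot{\bm{Y}}_\delta=\bar{\mathbf{B}}\bar{\mathbf{F}}\bm{Y}_\delta$.

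\section{Conclusions}\label{sect:concl}
The output-feedback tracking theorem of \cite{Source} for the linear single-track model has been derived from one weighted integral inequality and one triangular ODE. The stability of the distributed observer error comes down to $\gamma_2<1$, which is built into the definition of the relaxation length. Because the trailing-edge error is estimated only through its time integral, all square-integrable initial data are treated at once, with an explicit rate. The argument uses linearity and the fact that the source in \eqref{eq:pde} is uniform along the contact patch, and it does not address friction saturation.

\end{document}
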